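# What Automatic Relevance Determination Determines: A Sharp Threshold for Dependent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the variables that are selected when the widths of an anisotropic Gaussian kernel are fitted by maximum marginal likelihood. Suppose that the regression function is non-polynomial in exactly $m$ variables and that the input density has smoothness $\beta>m/2$. Then precisely these $m$ variables are selected, with no independence assumption on the inputs. The condition is sharp: for $\beta=m/2$, the fitted width of an irrelevant variable can diverge along a subsequence while the widths of all relevant variables vanish. The proofs rest on two-sided complexity bounds that hold for small and large widths simultaneously.

## 1 Introduction

Anisotropic Gaussian kernels
$$k_\sigma(x,x'):=\exp\Bigl(-\sum_{j=1}^d\sigma_j^2(x_j-x_j')^2\Bigr),\qquad \sigma\in[0,\infty)^d,$$
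are a standard choice in Gaussian process regression. The width parameters $\sigma_j$, which are inverse length-scales, are fitted to the data, and a variable with a small fitted $\sigma_j$ is declared irrelevant. This procedure is called *automatic relevance determination* (ARD), see [12] and [15, Chapter 5]. In this work we ask which variables it actually selects.

To describe the procedure, let $H_\sigma$ be the reproducing kernel Hilbert space (RKHS) of $k_\sigma$, with norm $\|\cdot\|_\sigma$. For data $(x_1,y_1),\dots,(x_n,y_n)$ with inputs in $X:=[0,1]^d$, let $K_\sigma$ be the kernel matrix. ARD models $y$ as a centered normal vector with covariance $s^2(I+\tau K_\sigma)$. After maximizing the likelihood over $s$, it remains to minimize
$$F(\tau,\sigma):=n\log Q(\tau,\sigma)+D(\tau,\sigma),$$
where
$$Q(\tau,\sigma):=y^\top(I+\tau K_\sigma)^{-1}y=\min_{g\in H_\sigma}\ \sum_{i=1}^n(y_i-g(x_i))^2+\frac{\|g\|_\sigma^2}{\tau},\qquad D(\tau,\sigma):=\log\det(I+\tau K_\sigma).$$

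Thus $Q$ is the optimal value of a least squares support vector machine. The penalty $D$ measures the size of $H_\sigma$, much like the log-covering numbers $\mathcal H(\sigma,\varepsilon)$ of its unit ball in $\ell_\infty(X)$. Building on Kühn [11], Steinwart and Fischer [20] proved bounds of the form
$$\mathcal H(\sigma,\varepsilon)\le C_d\prod_{j=1}^d(1+\sigma_j)\cdot\frac{\log^{d+1}(4/\varepsilon)}{(\log\log(4/\varepsilon))^{d}}\tag{1}$$
with explicit constants, and pointed to ARD kernels as an application. However, (1) is one-sided, and it charges every coordinate a logarithmic factor even if $\sigma_j$ is tiny. It therefore cannot tell how much is saved by switching a variable off.

Near-optimal learning rates with anisotropic Gaussian kernels are known, see [2, 4, 7], but they do not locate the fitted widths. Jiang and Tokdar [9] proved selection consistency, even in growing dimension, for a hierarchical prior with an explicit selection step. They assume independent Gaussian inputs and a lower bound on the roughness of the regression function. Sparsity without a penalty has been established for other kernel criteria in [10]. For ARD itself, the experiments in [13] show that the widths favor nonlinear effects, and the recent survey [3] lists a selection theory as an open problem.

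The main difficulty comes from dependent inputs. An irrelevant variable can then act as a cheap substitute for a part of the regression function that is too expensive to fit directly. We determine exactly how much smoothness of the input density keeps this effect under control. Above that threshold, ARD selects the variables in which the regression function is *not a polynomial*. At the threshold, it can get the answer completely wrong.

Section 2 states and discusses the results, and Section 3 proves them.

## 2 Main Results

The first subsection describes the behavior of ARD. The second contains the covering number bound that explains it.

### 2.1 The Selected Variables

We observe independent copies $(x_i,y_i)$, where $y_i=f^*(x_i)+\xi_i$, and make the following assumptions.

- The dimension $d$ is fixed, and $x_i$ has a density $p$ on $X$ that is bounded and bounded away from zero.
- The noise $\xi_i$ is independent of $x_i$, centered, and sub-Gaussian, with unknown positive variance.
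- The function $f^*\ne0$ is Hölder continuous of some positive order.

We fix an arbitrary $A\ge3$ and let $(\hat\tau,\hat\sigma)$ be any measurable function of the data with values in $\Theta_n:=(0,n^A]\times[0,\infty)^d$ such that
$$F(\hat\tau,\hat\sigma)\le\inf_{\Theta_n}F+1 .$$
The widths are unrestricted. The cap on $\tau$ keeps the condition number of $I+\tau K_\sigma$ polynomial in $n$.

We call $f^*$ *polynomial in $x_j$* if its restrictions to the lines parallel to the $j$-th axis are polynomials of uniformly bounded degree. This includes the case that $x_j$ is irrelevant. Put
$$T:=\{j: f^*\text{ is not polynomial in }x_j\},\qquad m:=|T|.$$
Finally, $\mathcal C^\beta:=B^\beta_{\infty,\infty}(X)$ denotes the Hölder–Zygmund space, which is the usual Hölder space for $\beta\notin\mathbb N$.

**2.1 Theorem.** *Let $p\in\mathcal C^\beta$ for some $\beta>m/2$. Then there is a $\delta_0>0$ such that, for every $0<\delta\le\delta_0$,*
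$$\mathbb P\bigl(\{j:\hat\sigma_j>n^{-\delta}\}=T\bigr)\to1,\qquad n\to\infty .$$

In particular, the widths of irrelevant variables vanish at a polynomial rate. If every relevant variable acts non-polynomially, ARD ranks all relevant variables above all irrelevant ones, with a polynomial gap between the two groups. Unlike in [9], there is no selection prior, no independence assumption, and no lower bound on the roughness of $f^*$.

The theorem also shows that a relevant variable with a linear or polynomial effect has $\hat\sigma_j\to0$, however strong the effect is. Every fixed threshold eventually discards it, although the fitted function still converges to $f^*$ by Lemma 3.6. This gives a precise form to the observation in [13].

Note that $\delta_0$ depends on $A$ and on the distribution. The theorem does not order the variables outside $T$ among themselves, and it makes no claim about local optima of $F$.

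Our second result shows that the smoothness condition cannot be weakened.

**2.2 Theorem.** *Let $1\le m<d$ and let the noise be standard normal. There are a density $p\in\mathcal C^{m/2}$ with $|p-1|\le1/4$, a function $f^*\in C^\infty(X)$ that depends only on $x_1,\dots,x_m$ and has $T=\{1,\dots,m\}$, and a sequence of sample sizes along which*
$$\mathbb P\Bigl(\hat\sigma_d\ge\sqrt{\log n}\quad\text{and}\quad\max_{j<d}\hat\sigma_j\le e^{-\sqrt{\log n}}\Bigr)\to1 .$$

Consequently, for $1\le m<d$, the conclusion of Theorem 2.1 holds for all admissible $f^*$ and all $p\in\mathcal C^\beta$ **if and only if $\beta>m/2$**.

The following heuristic explains the threshold. Fitting a component of frequency $\omega$ in $m$ variables costs about $\omega^m\log n$. Such a component can therefore stay in the residual with amplitude $(\omega^m\log n/n)^{1/2}$. Through a component of $p$ of size $\omega^{-\beta}$, it creates a correlation of size $\omega^{m/2-\beta}(\log n/n)^{1/2}$ with an irrelevant variable. These correlations are summable over dyadic $\omega$ exactly if $\beta>m/2$. Hiding dependence at fine scales is also the idea behind the hardness of conditional independence testing [18].

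### 2.2 Covering Numbers for Small and Large Widths

For $L\ge1$ and $t>0$ we define
$$N_L(t):=1+\frac{L}{\log(1+\sqrt L/t)},\qquad N_L(0):=1,\qquad N_L(\sigma):=\prod_{j=1}^dN_L(\sigma_j).$$

**2.3 Theorem.** *For $d\ge1$ and $0<\eta<2$ there are $c,C,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, $L:=\log(1/\varepsilon)$, and all $\sigma\in[0,\infty)^d$ with $\prod_j(1+\sigma_j)\le\varepsilon^{\eta-2}$,*
$$c\,L\,N_L(\sigma)\le\mathcal H(\sigma,\varepsilon)\le C\,L\,N_L(\sigma).$$

For fixed positive widths this recovers the order found in [11], see [8] for the corresponding determinants. A coordinate with $\sigma_j\ge\sqrt L$ contributes $\sigma_j\sqrt L$, compared to $\sigma_jL/\log L$ in (1). Unlike in [20], our constants are not explicit.

For ARD, the decisive feature is that $N_L(\sigma_j)$ stays bounded exactly if $\sigma_j$ is at most a positive power of $\varepsilon$. In this range the kernel acts like a polynomial kernel of bounded degree in $x_j$, as is familiar from the flat limit [1].

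## 3 Proofs

Throughout, $n$ is large, $L:=\log n$, $N:=N_L$, and $\Sigma(\sigma):=\prod_j(1+\sigma_j)$. Note that
$$1+\sqrt L\,t\le N(t)\le1+L+\sqrt L\,t .\tag{2}$$
Constants $c,C>0$ never depend on $n$, the sample, or the widths. We write $\|\cdot\|_\infty$ for the supremum norm on $X$ and $\|\cdot\|_2$ for the norm of $L_2(p\,dx)$, which is equivalent to the Lebesgue norm. Moreover, $\|g\|_n^2:=\sum_ig(x_i)^2$, with inner product $\langle\cdot,\cdot\rangle_n$.

We use the following facts from [19, Section 4.4]. Every $g\in H_\sigma$ extends to an entire function with
$$|g(z)|\le\|g\|_\sigma\exp\Bigl(2\sum_j\sigma_j^2(\operatorname{Im}z_j)^2\Bigr).\tag{3}$$
If all $\sigma_j>0$ and $g$ is entire and real on $\mathbb R^d$, then
$$\|g\|_\sigma^2\le\prod_j\frac{2\sigma_j^2}{\pi}\cdot\int_{\mathbb C^d}|g(z)|^2\exp\Bigl(-4\sum_j\sigma_j^2(\operatorname{Im}z_j)^2\Bigr)dz,\tag{4}$$
and $g\in H_\sigma$ if the integral is finite. For $d=1$, the functions $\sqrt{(2\sigma^2)^l/l!}\,x^le^{-\sigma^2x^2}$ form an orthonormal basis.

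We also use Jackson's theorem, applied to an extension to $[-1,2]^d$. For $g\in\mathcal C^\beta$ and $M\ge1$, it gives a polynomial $q$ of degree at most $M$ with $\|g-q\|_\infty\le CM^{-\beta}$ and $|q|\le C$ on $[-1,2]^d$.

### 3.1 Anisotropic Gaussian RKHSs

In this subsection $n$ need not be an integer. For $M\in[1,\infty)^d$ put $|M|:=\prod_jM_j$ and $r_j:=e^{L/M_j}-1$. For $B\ge1$, let $\mathcal A(M,B)$ be the set of entire functions that are real on $\mathbb R^d$ and satisfy
$$\log|g(z)|\le BL\Bigl(1+\sum_j\frac{\operatorname{dist}(z_j,[0,1])^2}{r_j^2}\Bigr),\qquad z\in\mathbb C^d .$$
These classes increase with $M$ and $B$ and are closed under averages. Taking products adds the values of $B$.

**3.1 Lemma.**

*i) If $B\ge2$, $\|g\|_\sigma\le n^B$, and $M_j\ge N(\sigma_j)$ for all $j$, then $g\in\mathcal A(M,B)$.*

*ii) If $q$ is a polynomial of degree at most $M_j$ in $x_j$ and $|q|\le n$ on $[-1,2]^d$, then $q\in\mathcal A(M,C)$.*

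*Proof.* Part i) follows from (3) and $r_j\sigma_j\le\sqrt L$.

For ii), the Green function of $[-1,2]$ is at most $C\log(1+\operatorname{dist}(z,[0,1]))$. The Bernstein–Walsh inequality, applied in each variable, gives
$$\log|q(z)|\le L+C\sum_jM_j\log(1+\operatorname{dist}(z_j,[0,1])).$$
By concavity, $M_j\log(1+t)\le L\max\{1,t/r_j\}$. ∎

**3.2 Lemma.** *For all $M$ and $B$ there is a space $E=E(M,B)=E_1\otimes\dots\otimes E_d$ such that every $g\in\mathcal A(M,B)$ is within uniform distance $n^{-B}$ of $E$. Here $E_j$ consists of the piecewise polynomials of degree less than $k_j$ on $b_j$ equal subintervals of $[0,1]$, where*
$$B\min\{M_j,L\}\le k_j\le CL,\qquad b_jk_j\le CM_j,\qquad b_j=1\ \text{ if }M_j\le L .$$
*Moreover, $\|h\|_\infty^2\le CL^d|M|\,\|h\|_2^2$ for $h\in E$. The constants do not depend on $M$.*

*Proof.* Let $B':=B(d+3)$ and $b_j:=\lceil1/r_j\rceil$. Put $k_j:=\lceil B'M_j\rceil$ if $r_j\ge1$, and $k_j:=\lceil2B'L\rceil$ otherwise. Since $r_j\ge L/M_j$, these numbers satisfy the stated bounds.

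On the polydisc with radii $r_j$ around the center of a cell we have $|g|\le n^{B(d+1)}$. The ratio $\vartheta_j:=1/(2b_jr_j)$ is at most $1/2$, and for $r_j\ge1$ it is at most $1/(1+r_j)=e^{-L/M_j}$. In both cases $\vartheta_j^{k_j}\le n^{-B'}$. By Cauchy's estimates, the Taylor remainder on the cell is at most $d2^dn^{B(d+1)-B'}\le n^{-B}$.

The last claim follows by scaling and tensorizing the bound $\|q\|_\infty\le k\|q\|_{L_2[0,1]}$ for $\deg q<k$. ∎

By Lemmas 3.1 and 3.2, all but $CN(\sigma)$ eigenvalues of $K_\sigma$ are at most $n^{1-2B}$. The others are at most $n$. Taking $B=A+2$, we obtain for every design
$$D(\tau,\sigma)\le CL\,N(\sigma),\qquad(\tau,\sigma)\in\Theta_n .\tag{5}$$

The next lemma is a converse to Lemma 3.1 i). Its point is that the power of $n$ in the norm bound does not depend on $B$. This will let us construct competitors that respect $\tau\le n^A$.

**3.3 Lemma.** *For every $B$ there is a $C$ such that the following holds for large $n$ and all $M$. For $g\in\mathcal A(M,B)$ there are $\rho\in(0,\infty)^d$ and $G\in H_\rho$ with*
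$$N(\rho)\le C|M|,\qquad\|G-g\|_\infty\le n^{-B},\qquad\|G\|_\rho^2\le\sqrt n\,|M|\,(1+\|g\|_\infty)^2 .$$

*Proof.* Let $\Omega(r):=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])\le r\}$. For $0<\epsilon<1$ define $r'$ by $1+r'=(1+r)^\epsilon$. Consider an entire function $h$ of one variable with $|h|\le1$ on $[0,1]$ and $\log|h|\le K$ on $\Omega(r)$, where $K>0$. We claim that
$$\log|h|\le C\sqrt\epsilon\,K\quad\text{on }\Omega(r').$$
Indeed, the Green function $\Phi(z)=\operatorname{arcosh}(|z|+|z-1|)$ of $[0,1]$ satisfies $t\le\Phi(z)\le C(t+\sqrt t)$, where $t:=\log(1+\operatorname{dist}(z,[0,1]))$. The maximum principle gives $\log|h|\le K\Phi/\log(1+r)$ on $\Omega(r)$, which proves the claim for $r\ge1$. For $r<1$ we have $r'\le\epsilon r$, and we apply the same estimate to rescaled subintervals of length $r$.

Put $a:=1+\|g\|_\infty$ and apply the claim to $g/a$ in one variable after the other, with $K=B(d+1)L$. For a small $\epsilon=\epsilon(B,d)$, this yields $|g|\le an^{1/5}$ on $\prod_j\Omega(r_j')$.

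Now let $J_j:=[-r_j'/2,1+r_j'/2]$ and $\Xi(z):=\sum_j\operatorname{dist}(z_j,J_j)^2/r_j'^2$. Outside $\prod_j\Omega(r_j')$ we have $\Xi\ge1/4$, and hence $\log|g|\le BL(1+d/2+2\Xi)\le B_1L\Xi$ with $B_1:=B(6+2d)$. Therefore
$$|g|\le an^{1/5}e^{B_1L\Xi}\quad\text{on }\mathbb C^d .$$
Set $\rho_j:=\sqrt{2B_1L}/r_j'$ and $G:=g\chi$, where
$$\chi(z):=\prod_j\frac{\rho_j}{\sqrt\pi}\int_{J_j}e^{-\rho_j^2(z_j-t)^2}dt .$$
Gaussian tail bounds give $0\le1-\chi\le dn^{-B_1/2}$ on $X$, which proves the error bound. They also give
$$|\chi(z)|^2\exp\Bigl(-4\sum_j\rho_j^2(\operatorname{Im}z_j)^2\Bigr)\le e^{-4B_1L\Xi(z)} .$$
Using (4) and $r_j'\ge\epsilon L/M_j$, we conclude
$$\|G\|_\rho^2\le a^2n^{2/5}\prod_j\frac{2\rho_j^2}{\pi}\int_{\mathbb C}e^{-\rho_j^2\operatorname{dist}(z,J_j)^2}dz\le a^2n^{2/5}\prod_j2(1+\rho_j|J_j|)\le Ca^2n^{2/5}L^{d/2}|M| .$$
Finally, $N(\rho_j)\le1+\sqrt{2B_1}\,L/\log(1+r_j')=1+\sqrt{2B_1}\,M_j/\epsilon$. ∎

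**3.4 Lemma.** *For every $\eta>0$ there are $c,C>0$ such that every $H_\sigma$ has a subspace $U$ with $\dim U\ge cN(\sigma)$ and*
$$\|g\|_\sigma^2\le Cn^\eta\,\Sigma(\sigma)\,\|g\|_{L_2(X)}^2,\qquad g\in U .$$

*Proof.* Both norms are Hilbert tensor norms, so it suffices to treat $d=1$. For $\sigma=0$ we take the constants. Fix a small $\theta>0$.

If $0<\sigma^2\le\theta L$, take $g=e^{-\sigma^2x^2}q$ with $q=\sum_{l\le k}q_lx^l$ and $k:=\lfloor\theta(N(\sigma)-1)\rfloor\le2\theta L$. For $l\le k$ we have $l!/(2\sigma^2)^l\le(\sqrt L/\sigma)^{2k}\le n^{2\theta}$. Expanding in Legendre polynomials shows $\sum_lq_l^2\le C^k\|q\|_{L_2}^2$. Moreover, $\|q\|_{L_2}^2\le n^{2\theta}\|g\|_{L_2}^2$. Hence
$$\|g\|_\sigma^2=\sum_l\frac{q_l^2\,l!}{(2\sigma^2)^l}\le n^{C\theta}\|g\|_{L_2}^2 .$$

If $\sigma^2>\theta L$, take $g=e^{-x^2}q$, where $q$ is a 1-periodic trigonometric polynomial of degree at most $k:=\lfloor\theta\sigma\sqrt L\rfloor$. By (2), $k\ge c_\theta N(\sigma)$. Parseval's identity and (4) give
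$$\|g\|_\sigma^2\le C\sigma^2\|q\|_{L_2}^2\int_{\mathbb R}e^{4\pi k|t|-3\sigma^2t^2}dt\le C\sigma n^{C\theta^2}\|g\|_{L_2}^2 .$$
The constants in the exponents are absolute, so a small $\theta$ proves the claim. ∎

*Proof of Theorem 2.3.* Let $n:=1/\varepsilon$. By Lemmas 3.1 and 3.2 with $B=2$, the unit ball of $H_\sigma$ lies within $\varepsilon^2$ of a ball of radius 2 in a space of dimension at most $CN(\sigma)$. A volume argument gives the upper bound.

By Lemma 3.4 with exponent $\eta/2$, the unit ball contains an $L_2$-ball of radius $c\varepsilon^{1-\eta/4}$ in $U$. The latter contains at least $(c\varepsilon^{-\eta/4}/3)^{\dim U}$ points that are $3\varepsilon$-separated in $L_2(X)$, and hence in $\ell_\infty(X)$. ∎

### 3.2 Auxiliary Results on the Estimator

Rescaling $y$ only adds a constant to $F$, so we assume that the noise has variance one. We write w.h.p. for "with probability tending to one".

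Choose $0<\alpha<1$ with $f^*\in\mathcal C^\alpha$ and put $\kappa:=\alpha/(6d)$. Let $k_0$ bound the degree of $f^*$ in the variables outside $T$, and fix $B\ge A+2+k_0$. Let $\mathcal E$ be the family of the spaces $E(M,B)$ for which all $M_j$ are powers of two and $|M|\le Ln^{1-\kappa}$. It has at most $CL^d$ members. For $E\in\mathcal E$ put $\Gamma:=L^d|M|$, and let $\phi$ be the column vector of an $L_2(p\,dx)$-orthonormal basis of $E$. By Lemma 3.2, $|\phi|^2\le C\Gamma$.

We need three standard concentration results. In the first two, $Z_1,\dots,Z_n$ are independent copies of $Z$.

- **(B)** Let $Z$ be a matrix with at most $n$ rows and columns. If $\|Z\|$, $\|\mathbb EZZ^\top\|$, and $\|\mathbb EZ^\top Z\|$ are at most $C\Gamma\le n/L$, then $\|\sum_i(Z_i-\mathbb EZ)\|\le C\sqrt{n\Gamma L}$ with probability at least $1-1/n$. This is the matrix Bernstein inequality [21].
- **(R)** Let $Z$ be a vector with $\mathbb E|Z|^2\le C|M|$ and $\mathbb E|Z|^q\le C(L^C|M|)^{q/2}$ for $q=4d+4$. Rosenthal's inequality in Hilbert spaces [14] gives $\mathbb E|\sum_i(Z_i-\mathbb EZ)|^q\le C(n|M|)^{q/2}$. Hence $|\sum_i(Z_i-\mathbb EZ)|^2\le\sqrt L\,n|M|$ with probability at least $1-CL^{-d-1}$.
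- **(HW)** For a fixed symmetric matrix $W$, we have $|\xi^\top W\xi-\operatorname{tr}W|\le C(\sqrt t\,\|W\|_F+t\|W\|)$ with probability at least $1-2e^{-t}$. This is the Hanson–Wright inequality [17].

The failure probabilities in (B) and (R) allow a union bound over $\mathcal E$. The first part of the next lemma follows the argument of [5].

**3.5 Lemma.** *W.h.p., all $E\in\mathcal E$, $h\in E$, and $t\in\mathbb R$ satisfy*
$$\bigl|\|h-tf^*\|_n^2-n\|h-tf^*\|_2^2\bigr|\le n^{1-\kappa/3}(\|h\|_2^2+t^2),\tag{6}$$
$$\langle\xi,h-f^*\rangle_n^2\le\sqrt L\,|M|\,\|h-f^*\|_n^2 .\tag{7}$$

*Proof.* For (6), apply (B) to $aa^\top$ with $a:=(\phi^\top,f^*)^\top$. For (7), condition on the design. Then apply (HW), with $t=L^{1/4}$, to the orthogonal projection of $\mathbb R^n$ onto the span of the sampled values of $E$ and $f^*$. ∎

Let $\hat Q$, $\hat D$, and $\hat N:=N(\hat\sigma)$ be the values at $(\hat\tau,\hat\sigma)$. Let $\hat g$ be the minimizer in the definition of $\hat Q$, that is, the posterior mean.

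**3.6 Lemma.** *W.h.p. we have*
$$\hat N\le n^{1-\kappa},\qquad n/2\le\hat Q\le2n,\qquad\|\hat g-f^*\|_2^2\le Cn^{-\kappa/3},\qquad\hat D\ge cL\hat N .$$

*Proof.* *Step 1: a competitor.* Approximate $f^*$ by a Jackson polynomial of degree $\lceil n^{1/(2d)}\rceil$ and apply Lemmas 3.1 and 3.3. We obtain $\rho$ and $G$ with $N(\rho)\le C\sqrt n$, $\|G\|_\rho^2\le Cn$, and $\|G-f^*\|_\infty\le Cn^{-3\kappa}$. Now $\|\xi\|_n^2=n+O_P(\sqrt n)$ and $3\kappa<1/2$. Together with (5), this gives w.h.p.
$$F(\hat\tau,\hat\sigma)\le F(n^A,\rho)+1\le n\log n+Cn^{1-3\kappa}.\tag{8}$$

*Step 2: large widths.* Suppose that $\hat N>n^{1-\kappa}$. By (2), the box $\{x\in X:\hat\sigma_j|x_j-x_{ij}|\le\sqrt L\text{ for all }j\}$ has volume at most $L^Cn^{\kappa-1}$. Outside this box, $k_{\hat\sigma}(x_i,\cdot)\le1/n$. By Chernoff's bound and a union bound over boxes with corners in $n^{-1}\mathbb Z^d$, w.h.p. every box of volume $v$ contains at most $C(nv+L)$ design points. Bounding row sums therefore gives $\|K_{\hat\sigma}\|\le n^{2\kappa}$. Since $\operatorname{tr}K_{\hat\sigma}=n$, at least $n^{1-2\kappa}/2$ eigenvalues of $K_{\hat\sigma}$ are at least $1/2$.

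Let $W:=(n/\hat Q)(I+\hat\tau K_{\hat\sigma})^{-1}$, with eigenvalues $w_i$. Then
$$y^\top Wy=n,\qquad F(\hat\tau,\hat\sigma)-n\log n=-\sum_i\log w_i .$$
W.h.p. $n/2\le\|y\|_n^2\le Cn$. Hence $\min_iw_i\le2$ and $\max_iw_i\le Cn^{A+1}$.

Let $W'$ arise from $W$ by truncating its eigenvalues at $L^2$. Then $W'=\varphi(aI+bK_{\hat\sigma})$ with $\varphi(t):=\min\{1/t,L^2\}$ and $0\le a,b\le Cn^A$. Given the design, the set of all matrices of this form, with arbitrary widths, has a $1/n$-net of size $n^C$ in the Frobenius norm. Indeed, $\varphi$ is $L^4$-Lipschitz for this norm, and $K_\sigma$ is the entrywise product of $d$ matrices whose entries lie in $[0,1]$ and are monotone in one $\sigma_j$.

Applying (HW) and the sub-Gaussian tail bound on this net, we find w.h.p.
$$n\ge y^\top W'y\ge\langle f^*,W'f^*\rangle_n+\operatorname{tr}W'-\sqrt nL^3 .$$
Therefore
$$F(\hat\tau,\hat\sigma)-n\log n\ge\langle f^*,W'f^*\rangle_n+\sum_i\bigl(\min\{w_i,L^2\}-1-\log w_i\bigr)-\sqrt nL^3 .$$
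Every summand is nonnegative, and it is at least $1/6$ if $w_i\le1/2$.

Consider the $w_i$ that belong to eigenvalues of $K_{\hat\sigma}$ of size at least $1/2$. If all of them are at most $1/2$, the sum is at least $cn^{1-2\kappa}$. Otherwise, *all* eigenvalues of $W$ are at least $n^{-2\kappa}/4$. Then $\langle f^*,W'f^*\rangle_n\ge cn^{1-2\kappa}$, because $f^*\neq0$. Both cases contradict (8).

*Step 3: consistency.* Let $M_j$ be the smallest power of two with $M_j\ge N(\hat\sigma_j)$. Then $E(M,B)\in\mathcal E$. Since $\|\hat g\|_{\hat\sigma}^2\le\hat\tau\|y\|_n^2\le n^{A+2}$, there is an
$$\hat h\in E(M,B)\quad\text{with}\quad\|\hat g-\hat h\|_\infty\le n^{-B}.\tag{9}$$
Put $\Delta:=\|\hat g-f^*\|_n^2+\|\hat g\|_{\hat\sigma}^2/\hat\tau$. By (7),
$$\hat Q=\|\xi\|_n^2-2\langle\xi,\hat g-f^*\rangle_n+\Delta\ge n+\Delta/2-C\sqrt L\,n^{1-\kappa}.$$
On the other hand, (8) gives $\hat Q\le n+Cn^{1-3\kappa}$. This proves the bounds on $\hat Q$ and shows $\Delta\le n^{1-\kappa/2}$. Now (6) with $t=0$ yields $\|\hat h\|_2\le C$, and (6) with $t=1$ yields the bound on $\|\hat g-f^*\|_2$.

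*Step 4: the determinant.* By Schur's test, the integral operator of $k_\sigma$ on $L_2(p\,dx)$ has norm at most $C/\Sigma(\sigma)$. Thus
$$c\le\|\hat g\|_2^2\le C\hat\tau\Delta/\Sigma(\hat\sigma),$$
and so $n\hat\tau/\Sigma(\hat\sigma)\ge cn^{\kappa/2}$.

Take $U$ from Lemma 3.4 with $\eta=\kappa/4$. If $g\in U$ and $\|g\|_{\hat\sigma}=1$, then $\|g\|_2^2\ge cn^{-\kappa/4}/\Sigma(\hat\sigma)\ge cn^{-2}$. Since $g$ is within $n^{-B}$ of $E(M,B)$, inequality (6) gives
$$\hat\tau\|g\|_n^2\ge\hat\tau n\|g\|_2^2/4\ge cn^{\kappa/4}.$$
By the min-max principle, $\hat\tau K_{\hat\sigma}$ has at least $c\hat N$ eigenvalues of size at least $cn^{\kappa/4}$. ∎

### 3.3 Smooth Input Densities

We write $x=(u,v)$, where $u$ collects the variables in $T$. Let $\mathcal P$ be the space of polynomials in $v$ of degree at most $k_0$ in each variable. Then $f^*(u,\cdot)\in\mathcal P$ for all $u$.

For each $u$, let $\Pi_0g(u,\cdot)$ and $\Pi g(u,\cdot)$ be the orthogonal projections of $g(u,\cdot)$ onto $\mathcal P$ with respect to $dv$ and $p(u,v)\,dv$, respectively. If $e(v)$ is the vector of a $dv$-orthonormal basis of $\mathcal P$, then
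$$\Pi g(u,v)=e(v)^\top\!\int a(u,v')g(u,v')\,dv',\qquad a(u,v):=\Bigl(\int e(v')e(v')^\top p(u,v')\,dv'\Bigr)^{-1}e(v)\,p(u,v).\tag{10}$$
Both operators are bounded for $\|\cdot\|_\infty$ and $\|\cdot\|_2$. Moreover, $\Pi$ is an orthogonal projection in $L_2(p\,dx)$ with $\Pi f^*=f^*$.

The next lemma shows that projecting $\hat g$ improves the fit, up to an error that is much smaller than $\hat D$.

**3.7 Lemma.** *Let $g^\circ:=\hat g-\Pi_0\hat g$ and $V:=\sum_i\int g^\circ(u_i,v)^2dv$. W.h.p.,*
$$\|y-\Pi\hat g\|_n^2+cV\le\|y-\hat g\|_n^2+C\sqrt L\,\hat N .$$

*Proof.* By (9) and Lemma 3.2 we have $\|\hat g\|_\infty^2\le n$. Replacing $\hat g$ by $\hat h$ therefore changes all terms by $O(1)$.

For $h\in E\in\mathcal E$ write $h^\circ:=h-\Pi_0h$ and $\tilde h:=h-\Pi h$. Then $h^\circ\in E$, because $E$ is a tensor product and $k_j>k_0$. The identities $\tilde h=h^\circ-\Pi h^\circ$ and $h^\circ=\tilde h-\Pi_0\tilde h$ imply
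$$\|h^\circ\|_2\le C\|\tilde h\|_2,\qquad\|\tilde h\|_\infty^2\le C\Gamma\|\tilde h\|_2^2 .$$
Hence the vector $\tilde\phi$ of an orthonormal basis of $\{\tilde h:h\in E\}$ satisfies $|\tilde\phi|^2\le C\Gamma$.

We apply (B) to the matrices $\tilde\phi\tilde\phi^\top(x_i)$, $\int\phi\phi^\top(u_i,v)\,dv$, and $(\Pi\phi)\tilde\phi^\top(x_i)$. Their expectations are $I$, at most $CI$, and $0$, respectively. Thus w.h.p., for all $E\in\mathcal E$ and $h,h'\in E$,
$$\|\tilde h\|_n^2\ge\frac n2\|\tilde h\|_2^2,\qquad\sum_i\int h^\circ(u_i,v)^2dv\le Cn\|\tilde h\|_2^2,\qquad\langle\Pi h',\tilde h\rangle_n^2\le Cn\Gamma L\|h'\|_2^2\|\tilde h\|_2^2 .\tag{11}$$

Let $f_E$ be the $L_2(p\,dx)$-projection of $f^*$ onto $E$. It is computed cell by cell, so $\|f_E\|_\infty\le CL^d$. By Lemma 3.6 we only need the spaces with $\|f_E-f^*\|_2^2\le Cn^{-\kappa/3}$. For these, the vectors
$$Z_i:=\bigl(\xi_i+\Pi(f^*-f_E)(x_i)\bigr)\tilde\phi(x_i)$$
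are centered and satisfy $\mathbb E|Z_i|^2\le\dim E+C\Gamma n^{-\kappa/3}\le C|M|$. Hence (R) applies and gives
$$\langle y-\Pi f_E,\tilde h\rangle_n^2\le\sqrt L\,n|M|\,\|\tilde h\|_2^2 .$$

Now take $h=\hat h$ and $h'=f_E-h$, so that $\|h'\|_2^2\le Cn^{-\kappa/3}$. With (11), we obtain $\langle y-\Pi h,\tilde h\rangle_n^2\le C\sqrt L\,n\hat N\|\tilde h\|_2^2$. Consequently,
$$\|y-h\|_n^2-\|y-\Pi h\|_n^2=\|\tilde h\|_n^2-2\langle y-\Pi h,\tilde h\rangle_n\ge\frac n4\|\tilde h\|_2^2-C\sqrt L\,\hat N .$$
The second inequality in (11) completes the proof. ∎

The function $\Pi\hat g$ is only as smooth as $p$, so it is too expensive to serve as a competitor. Instead, we approximate it by an average of competitors with small variance and small average cost. This uses the randomized telescoping idea of McLeish [6] and Rhee and Glynn [16] from unbiased Monte Carlo estimation.

*Proof of Theorem 2.1.* We work on the events of Lemmas 3.6 and 3.7.

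*Variables in $T$.* Let $\delta>0$ and suppose that $\hat\sigma_j\le n^{-\delta}$. Then $N(\hat\sigma_j)\le1+1/\delta$. By Lemma 3.2, the function $\hat h$ in (9) is polynomial in $x_j$ of degree at most $C(1+1/\delta)$. Such functions form a closed subspace of $L_2$, which does not contain $f^*$ if $j\in T$. For large $n$ this contradicts Lemma 3.6.

*Variables outside $T$.* Put $\hat N_T:=\prod_{j\in T}N(\hat\sigma_j)$. We show that $\hat N\le C\hat N_T$.

After decreasing $\beta$ we may assume $\beta\notin\mathbb N$. Then the components of $a$ in (10) belong to $\mathcal C^\beta$. Let $a_l$ be their Jackson polynomials of degree $2^l$, and define
$$h_l(u,v):=\Pi_0\hat g(u,v)+e(v)^\top\!\int a_l(u,v')g^\circ(u,v')\,dv' .$$
Since $\Pi\hat g=\Pi_0\hat g+\Pi g^\circ$, we have
$$\|h_l-\Pi\hat g\|_n^2\le C2^{-2l\beta}V,\qquad\|h_l-\Pi\hat g\|_\infty^2\le C2^{-2l\beta}n .\tag{12}$$

Choose $\gamma$ with $m<\gamma<2\beta$. Let $l_0$ be a large constant and $l_1:=\lceil\log_2n/(2\beta)\rceil$. For $l_0<l\le l_1$ put
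$$\pi_l:=2^{-\gamma l},\qquad g_l:=h_{l_0}+\frac{h_l-h_{l-1}}{\pi_l}.$$
Moreover, put $g_{l_0}:=h_{l_0}$ and $\pi_{l_0}:=1-\sum_{l>l_0}\pi_l>0$. Then $\sum_l\pi_lg_l=h_{l_1}$. The bias-variance decomposition, (12), and $\|y-\Pi\hat g\|_n^2\le Cn$ give
$$\begin{aligned}\sum_l\pi_l\|y-g_l\|_n^2&\le\|y-h_{l_1}\|_n^2+\sum_{l>l_0}\frac{\|h_l-h_{l-1}\|_n^2}{\pi_l}\\&\le\|y-\Pi\hat g\|_n^2+C\sqrt V+CV/n+C2^{-(2\beta-\gamma)l_0}V .\end{aligned}$$
For large $l_0$, Lemma 3.7 absorbs the terms containing $V$. Hence
$$\sum_l\pi_l\|y-g_l\|_n^2\le\hat Q+C\sqrt L\,\hat N .\tag{13}$$

Each $g_l$ is built from the functions $\hat g(\cdot,v')$, $a_l(\cdot,v')$, and $e$ by a bounded number of products, sums, and averages, with coefficients of size at most $Cn$. By Lemma 3.1, $g_l\in\mathcal A(M^{(l)},B')$ for a constant $B'\ge B$, where
$$M^{(l)}_j:=2^lN(\hat\sigma_j)\ \text{ for }j\in T,\qquad M^{(l)}_j:=k_0+1\ \text{ for }j\notin T .$$
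In particular, $|M^{(l)}|\le C2^{lm}\hat N_T\le Cn\hat N_T$. Furthermore, (12) and $\gamma<2\beta$ imply $\sum_l\pi_l(1+\|g_l\|_\infty)^2\le Cn$.

Lemma 3.3 now provides widths $\rho_l$ and functions $G_l$ with $\|G_l-g_l\|_\infty\le n^{-B}$ and $\sum_l\pi_l\|G_l\|_{\rho_l}^2\le Cn^{5/2}\hat N_T$. By (13) and $A\ge3$,
$$\sum_l\pi_lQ(n^A,\rho_l)\le\hat Q+C\sqrt L\,\hat N .$$
By (5) and $\gamma>m$,
$$\sum_l\pi_lD(n^A,\rho_l)\le CL\hat N_T\sum_l\pi_l2^{lm}\le CL\hat N_T .$$
Every $(n^A,\rho_l)$ belongs to $\Theta_n$. The definition of the estimator and Jensen's inequality thus yield
$$n\log\hat Q+\hat D-1\le\sum_l\pi_lF(n^A,\rho_l)\le n\log\bigl(\hat Q+C\sqrt L\,\hat N\bigr)+CL\hat N_T .$$
By Lemma 3.6, this implies $cL\hat N\le C\sqrt L\,\hat N+CL\hat N_T$, and hence $\hat N\le C\hat N_T$.

It follows that $N(\hat\sigma_j)\le C$ for all $j\notin T$. Therefore $\hat\sigma_j\le\sqrt L/(n^{1/C}-1)\le n^{-\delta_0}$ with $\delta_0:=1/(2C)$. ∎

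### 3.4 Input Densities of Critical Smoothness

We first show that the spaces $E_j$ are almost orthogonal to high frequencies.

**3.8 Lemma.** *If $h$ is a piecewise polynomial of degree less than $k$ on $b$ equal subintervals of $[0,1]$, then for $\omega\neq0$,*
$$\Bigl|\int_0^1h(t)e^{2\pi i\omega t}dt\Bigr|\le\frac{Cbk\sqrt{\log(2k)}}{|\omega|}\,\|h\|_{L_2}.$$

*Proof.* Let $q$ have degree less than $k$ and norm one in $L_2[-1,1]$. Its Legendre expansion gives $\|q\|_\infty\le k$ and $\int(1-t^2)q'(t)^2dt\le k^2$. Use the Cauchy–Schwarz inequality on $|t|\le1-k^{-2}$, and Markov's inequality $\|q'\|_\infty\le k^3$ elsewhere. This shows $\int|q'|\le Ck\sqrt{\log(2k)}$. Now integrate by parts on each subinterval and sum. ∎

With $\lambda:=C\sqrt{\log L}$, the Lebesgue projection of $e^{2\pi i\omega t}$ onto $E_j$ therefore has norm at most
$$\min\{1,\lambda M_j/|\omega|\}.\tag{14}$$
For tensor products these norms multiply.

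*Proof of Theorem 2.2.* *Construction.* For a sample size $n$ put $J:=\lceil L^{7/8}\rceil$ and $\nu:=\lceil L^{5/4}\rceil$. Define
$$\psi_l(x):=\prod_{j\le m}\sqrt2\cos(2\pi2^lx_j),\qquad\varphi(x):=\sqrt2\cos(2\pi\nu x_d),$$
$$R_n:=\frac{L^{3/8}}{\sqrt n}\sum_{J<l\le2J}2^{lm/2}\psi_l,\qquad w_n:=\varphi\sum_{J<l\le2J}2^{-lm/2}\psi_l .$$
Since $2^J=n^{o(1)}$, we have $R_n\to0$ in every $C^t$-norm. Moreover, $w_n\to0$ uniformly.

Starting from $n_0:=2$, we can thus choose increasing sample sizes $n_t$ and polynomials $q_t$ in $x_1,\dots,x_m$ such that the following hold for $n=n_t$:

- $\|q_t-R_n\|_\infty\le n^{-2}$ and $\|q_t\|_{C^t}+\|w_n\|_\infty\le2^{-t}n_{t-1}^{-2}$.
- $\nu\le2^J$, and $J$ is at least twice its value at $n_{t-1}$.
- The polynomial $f_0:=q_1+\dots+q_{t-1}$ has degree at most $\log L$ and is bounded by $n$ on $[-1,2]^d$.

Set $f^*:=\sum_tq_t\in C^\infty(X)$ and $p:=1+\sum_tw_{n_t}$. Then $p$ is a density with $|p-1|\le1/4$. The function $p-1$ is a sum, over distinct $l$, of trigonometric polynomials of degree $2^l$ and size $O(2^{-lm/2})$. Hence $p\in\mathcal C^{m/2}$.

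From now on $n=n_t$ with $t\to\infty$, so that $\|f^*-f_0-R_n\|_\infty\le2n^{-2}$. Suppose that $f^*$ is polynomial in some $x_j$ with $j\le m$. Then $f^*-f_0$ eventually has degree at most $\log L$ in $x_j$, and Lemma 3.8 gives $\int(f^*-f_0)\psi_{2J}=o(\|f^*-f_0\|_2)$. This contradicts $\int R_n\psi_{2J}\ge c\|R_n\|_2\ge cn^{-1/2}$. Thus $T=\{1,\dots,m\}$.

*Reduction.* Replace $f^*$ by $f_0+R_n$ and $p$ by $p':=1+\sum_{s\le t}w_{n_s}$. This changes the law of the sample by $O(1/n)$ in total variation, so we may work in the modified model. The conclusions of Lemma 3.6 and inequality (6) are events of the sample, and hence they still hold w.h.p.

Put $\zeta:=y-f_0=\xi+R_n$, so that $\|\zeta\|_n^2/n\to1$ in probability. Let $\mu:=L^{3/8}J/\sqrt n$, and note that $n\mu^2\asymp L^{5/2}$. We decompose $R_np'=\varphi S_1+S_2$, where
$$S_1:=\frac{L^{3/8}}{\sqrt n}\sum_{J<l\le2J}\psi_l^2,\qquad S_2:=\frac{L^{3/8}}{\sqrt n}\sum_{J<l\le2J}2^{lm/2}\,\psi_l\cdot\bigl(p'-2^{-lm/2}\psi_l\varphi\bigr).$$
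The product $\psi_l\cdot(p'-2^{-lm/2}\psi_l\varphi)$ has a bounded sum of absolute Fourier coefficients. All its frequencies have modulus at least $2^{l-1}$ in each of the first $m$ coordinates. In particular, $\mathbb E\,\zeta_i\varphi(x_i)=\int\varphi^2S_1=\mu$.

*The irrelevant variable is useful.* Let $g:=f_0+\mu\varphi/2$. Since $\varphi^2\le2$,
$$\|y-g\|_n^2\le\|\zeta\|_n^2-n\mu^2/2+O_P(\sqrt n\,\mu).$$
By Lemma 3.1, $\nu\ge L$, and $|\varphi(z)|\le\sqrt2e^{2\pi\nu|\operatorname{Im}z_d|}$, we have $g\in\mathcal A((\log L,\dots,\log L,\nu),C)$. Lemma 3.3 and (5) provide a competitor with $\tau=n^A$, a negligible norm term, and $D\le CL\nu(\log L)^d=o(n\mu^2)$. Hence, w.h.p.,
$$n\log\hat Q+\hat D\le n\log\|\zeta\|_n^2-n\mu^2/3 .\tag{15}$$

*No other way of fitting $R_n$ pays off.* Let $M_j$ be the smallest power of two that exceeds $\max\{N(\hat\sigma_j),\log L\}$. Then $E:=E(M,B)$ belongs to $\mathcal E$ and contains $f_0$, and $|M|\le C(\log L)^d\hat N$. Choose $h\in E$ within $n^{-B}$ of $\hat g-f_0$.

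Applying (R) to $\zeta_i\phi(x_i)$ gives, w.h.p. and uniformly over $\mathcal E$,
$$\Bigl(\langle\zeta,h\rangle_n-n\int R_np'h\Bigr)^2\le\sqrt L\,n|M|\,\|h\|_2^2 .$$
Put $\vartheta:=\min\{1,\lambda M_d/\nu\}$. Since $0\le S_1\le2^m\mu$ and $S_1$ does not depend on $x_d$, the bound (14) yields $|\int\varphi S_1h|\le C\mu\vartheta\|h\|_2$. It also yields
$$\Bigl|\int S_2h\Bigr|\le\frac{CL^{3/8}}{\sqrt n}\|h\|_2\sum_l\prod_{j\le m}2^{l/2}\min\{1,\lambda M_j2^{-l}\}\le\frac{CL^{3/8}}{\sqrt n}\sqrt{\lambda^m|M|}\,\|h\|_2 .$$
For the last step, note that the $j$-th factor equals $\sqrt{\lambda M_j}\min\{z,1/z\}^{1/2}$ with $z=2^l/(\lambda M_j)$, and that this minimum is summable in $l$.

Combining the three estimates, we obtain
$$\langle\zeta,h\rangle_n^2\le Cn\|h\|_2^2\bigl(L^{4/5}\hat N+n\mu^2\vartheta^2\bigr).$$
Since $\|h\|_n^2\ge n\|h\|_2^2/2$ by (6), it follows that
$$\hat Q\ge\|\zeta-h\|_n^2-1\ge\|\zeta\|_n^2-C\bigl(L^{4/5}\hat N+n\mu^2\vartheta^2\bigr).$$
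The subtracted term is $o(n)$. Inserting this bound and $\hat D\ge cL\hat N$ into (15) gives
$$cL\hat N+n\mu^2/3\le CL^{4/5}\hat N+Cn\mu^2\vartheta^2 .$$

For large $n$, this forces $\vartheta\ge c$ and $\hat N\le CL^{3/2}$. The first inequality gives $M_d\ge c\nu/\lambda$, and hence $N(\hat\sigma_d)\ge L^{6/5}$. The second then gives $N(\hat\sigma_j)\le CL^{3/10}$ for all $j<d$. By (2) and the definition of $N$, we conclude that $\hat\sigma_d\ge\sqrt L$ and $\hat\sigma_j\le e^{-\sqrt L}$ for all $j<d$. ∎
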